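# Low-Rank Approximation with Distributed Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times d$ matrix $A=A^1+\dots+A^s$ is split among $s$ servers. Kannan, Vempala and Woodruff showed how the servers can compute shares $C^1,\dots,C^s$ that add up to a near-optimal rank-$k$ approximation of $A$. Their algorithm sends an approximate principal subspace to every server, and the known lower bounds concern outputs of that kind. We ask whether shares can be cheaper than the subspace, especially if their sum may have a larger rank $r$. (1) For arbitrary summands they cannot. On tall matrices the cost is $\Theta(sk(d-r))$ words, up to a term independent of $n$ and $d$, for every $k\le r<d$ and even for polynomially large approximation factors. (2) If the summands cancel by a factor of at most $K$, then $O(s)$ words suffice, with $r=O(kK^2/\varepsilon^2)$ for two servers and $r=k\,e^{O(sK/\varepsilon)}$ in general. With five servers, the exponential dependence on $K$ is necessary.

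## 1 Introduction

When a data matrix is too large to collect on one machine, the same is usually true of its low-rank approximation. Kannan, Vempala and Woodruff [KVW14] handled this by letting the output be distributed in the same way as the input. Server $t$ starts with an $n\times d$ matrix $A^t$, where $n\ge d$, and ends with an $n\times d$ matrix $C^t$. Nobody forms $A=\sum_tA^t$ or $C=\sum_tC^t$. Any further algorithm for arbitrarily partitioned data can then be run on $C$.

Let $f_k(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $k$. For $r\ge k$ and $\alpha\ge1$, we call the outputs an *$(r,\alpha)$-sharing* if
$$\operatorname{rank}(C)\le r\qquad\text{and}\qquad\|A-C\|_F\le\alpha f_k(A).$$
The algorithm of [KVW14] finds a $(k,1+\varepsilon)$-sharing with $O(skd/\varepsilon+sk^2/\varepsilon^4)$ words of communication. Boutsidis, Woodruff and Zhong [BWZ16] improved the first term to $O(skd)$. In both algorithms, all servers learn one projection $P$ and output $C^t=A^tP$.

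Both papers also prove lower bounds of order $skd$, but these concern protocols in which the servers output $P$ or $A^tP$. Their hard instances are easy if only shares are wanted. In [KVW14] the sum has rank $k$, so $C^t=A^t$ is a solution. In [BWZ16] one server holds a matrix of rank $k$, and the others hold tiny matrices that can be dropped at the price of a constant factor. The form of the output is known to matter: for data partitioned by rows, Ghadiri et al. [GLP+24] avoid the product $sd$ when only the coordinator has to learn $P$.

Distributing the output removed $n$ from the communication. We ask whether it can remove $d$ as well. We also allow $r>k$, since a rank such as $100k$ serves many of the same purposes as rank $k$.

The answer depends on how much the summands cancel. For $K\ge1$, say that the input has *cancellation at most $K$* if
$$\sum_{t=1}^sf_k(A^t)^2\le K^2f_k(A)^2.\tag{1}$$
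For example, $K=1$ when the rows or the columns of $A$ are partitioned among the servers. Condition (1) places no bound on the top $k$ singular values of any of these matrices.

**Model.** Server 1 is the central processor (CP) and has a two-way link to each other server. The traffic on each link follows the usual rules of a two-party protocol. The cost is the worst-case total number of bits sent. Protocols may use public coins and any number of rounds, and must succeed with probability $0.9$ on every admissible input. A word has $O(\log(sn/\varepsilon))$ bits, and each input entry is an integer that fits in a word. In the lower bounds, local computation is unrestricted and the outputs may be arbitrary real matrices. This output convention is a real analogue of the XOR model studied in [FLLN23].

### Our Results

**Arbitrary summands.** Our first theorem gives the whole tradeoff between rank and communication for $n\gg d$, the case emphasized in [KVW14].

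**Theorem 1.1.** *There is an absolute constant $c_0$ such that the following holds. Let $s\ge2$, $1\le k\le r<d$, $\alpha\ge1$ and $n\ge(2\alpha d)^{c_0}$. Finding an $(r,\alpha)$-sharing of inputs with $O(\log(sn))$-bit entries requires*
$$\Omega\big(sk(d-r)\log n\big)$$
*bits. Conversely, for all $n\ge d$ and $0<\varepsilon\le1$, an $(r,1+\varepsilon)$-sharing can be found with $O(sk(d-r))+s\cdot\mathrm{poly}(k/\varepsilon)$ words.*

Thus halving the rank, with an error polynomially larger than $f_k(A)$, already costs as much as the leading term for finding the principal subspace. With $r=k\le d/2$ and $s,1/\varepsilon\le\mathrm{poly}(n)$, the leading term of [BWZ16] is optimal for the problem as [KVW14] posed it, including the word length. We know of no earlier lower bound growing with $d$ for that problem.

For high accuracy, a different argument removes the assumption that the matrix is tall.

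**Theorem 1.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $s\ge2$, $n\ge d$ and $1\le k\le r\le\varepsilon_0d$, finding an $(r,1+\varepsilon_0)$-sharing of inputs with $O(\log(sn))$-bit entries requires $\Omega(sd\cdot\min\{k\log n,\,n\})$ bits.*

**Summands with limited cancellation.** Under (1), the servers need to agree on only one number. Each then shrinks its own singular values.

**Theorem 1.3.** *Let $0<\varepsilon\le1$ and $K\ge1$. For inputs with cancellation at most $K$, a deterministic protocol with $O(s)$ words finds an $(r,1+\varepsilon)$-sharing, where*

1. *$r=O(kK^2/\varepsilon^2)$ if $s=2$;*
2. *$r=k\,e^{O(sK/\varepsilon)}$ for every $s$.*

Local truncation is a familiar tool when the rows are partitioned [FSS13]. There the parts discarded by different servers are orthogonal. Here each discarded part may have norm about $Kf_k(A)$, and the parts must cancel down to $(1+\varepsilon)f_k(A)$ although no server knows the singular vectors of another.

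The gap between the two parts of Theorem 1.3 is real.

**Theorem 1.4.** *There are absolute constants $\varepsilon_0,K_0>0$ such that for every $K\ge K_0$ there are $\gamma_K,d_K>0$ with the following property. Let $s\ge5$, $d\ge d_Kk$, $n\ge kd$ and $k\le r\le k\,2^{K/5}$. Finding an $(r,1+\varepsilon_0)$-sharing of inputs with cancellation at most $K$ requires $\gamma_Kkd$ bits. This holds even for integer entries bounded in terms of $K$ alone.*

So for fixed $s\ge5$ and small fixed $\varepsilon$, the least rank attainable with $o(d)$ communication, as $d\to\infty$ with $n=kd$, is $k\,2^{\Theta(K)}$. For two servers it is $O(kK^2)$. We do not settle the cases of three and four servers, or whether the exponent $2$ is optimal. The constant $\gamma_K$ given by our proof decays very quickly with $K$.

## 2 Arbitrary Summands

We write $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the Euclidean norm of a vector, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. We use the following standard facts; see [O'D14, Chapter 11] for the first and [Ver18] for the others.

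* **(F1)** If $X,Y$ are standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $\rho\in[0,1]$, then $\mathbb E\,g(X)h(Y)\le\|g\|_{1+\rho}\|h\|_{1+\rho}$.
* **(F2)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$, in a given direction, with probability at most $e^{-x^2/2}$. A standard Gaussian $n\times d$ matrix has expected spectral norm at most $\sqrt n+\sqrt d$.
* **(F3)** A matrix with at most $d$ rows and columns, whose entries are independent, centered and $O(1)$-subgaussian, has spectral norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$.

### 2.1 Upper bound for arbitrary summands

**Theorem 2.1** ([BWZ16, Theorem 1]). *For $0<\varepsilon\le1$, a protocol with $O(skd)+s\cdot\mathrm{poly}(k/\varepsilon)$ words leaves at every server the same rank-$k$ projection $P$, such that $\|A-AP\|_F\le(1+\varepsilon)f_k(A)$ with probability $0.9$.*

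**Proof** (of the upper bound in Theorem 1.1). Apply Theorem 2.1 to the first $d-r+k$ columns. Each server projects that part of its matrix and leaves its other $r-k$ columns unchanged. The sum has rank at most $r$. The error bound holds because deleting columns does not increase $f_k$. ∎

### 2.2 Lower bound for tall matrices

We first pass to two parties, by the symmetrization method of Phillips, Verbin and Zhang [PVZ12].

**Lemma 2.2.** *Let $n\ge\max(d,100)$. Suppose that a protocol of cost $c$ finds an $(r,\alpha)$-sharing for all integer inputs with entries of magnitude at most $sn^8$. Let $(X,Y)$ be a random pair of real $n\times d$ matrices such that, with probability at least $0.99$, all entries have magnitude at most $n^4$. Put $A=X-Y$.*

*Then there are $J=2^{O(1+c/s)}$ pairs of maps $F_j,G_j$ such that, with probability at least $0.8$, one of the matrices $C_j=F_j(X)-G_j(Y)$ satisfies*
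$$\operatorname{rank}(C_j)\le r,\qquad\|A-C_j\|_F\le\alpha f_k(A)+2\alpha.$$

**Proof.** Alice rounds $nX$ to an integer matrix $\tilde X$, and Bob rounds $nY$ to $\tilde Y$. They clip entries at $\pm n^5$. When no clipping occurs, $\|(\tilde X-\tilde Y)/n-A\|_F\le1$. A sharing for $\tilde X-\tilde Y$, divided by $n$, then has the stated properties.

With public coins they choose a uniform $t\in\{2,\dots,s\}$ and independent uniform matrices $R^2,\dots,R^s\in\{1,\dots,n^8\}^{n\times d}$. They set
$$A^t=R^t+\tilde X,\qquad A^u=R^u\ \ (u\ne1,t),\qquad A^1=-\tilde Y-\sum_{u\ge2}R^u.$$
Alice simulates server $t$. Bob simulates the other servers and adds up their outputs. They give up if link $t$ would carry more than $50c/(s-1)$ bits.

Fix $\tilde X,\tilde Y$. For each $t$, the law of $(A^2,\dots,A^s)$ is within total variation distance $nd\cdot n^5/n^8\le1/n$ of the law of $(R^2,\dots,R^s)$, and $A^1$ is determined by the total sum. Under the latter law the input is independent of $t$, so link $t$ carries at most $c/(s-1)$ bits on average. The players therefore give up with probability at most $0.02+1/n$.

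The overall success probability exceeds $0.8$. Fix the coins so that it still does. Let $j$ range over the transcripts on link $t$, and let $F_j$ and $-G_j$ be the two outputs, divided by $n$, on transcript $j$. On inputs inconsistent with $j$, let the maps be zero. ∎

The idea of the lower bound is that Alice can recover the kernel of $C$, or something as useful. If $Cw=0$, then both players know the vector $F_j(X)w=G_j(Y)w$. Their inputs differ by noise, so this vector must have low entropy. This step is the argument of Bogdanov and Mossel [BM11] on extracting common randomness. On the other hand, $F_j(X)w$ cannot have low entropy if $w$ has a noticeable component in the principal subspace. Alice can therefore find directions nearly orthogonal to that subspace by inspecting her own output map.

**Proof** (of the lower bound in Theorem 1.1). Let $m=d-r$ and $\rho=1-n^{-1/2}$. Let $P$ be the projection onto a uniformly random $k$-dimensional subspace of $\mathbb R^d$. Let $X,X'$ be standard Gaussian $n\times d$ matrices, with $P,X,X'$ independent, and put
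$$Y=X'P+\big(\rho X+\sqrt{1-\rho^2}\,X'\big)(I-P).$$
Given $P$, both $X$ and $Y$ are standard Gaussian. For $A=X-Y$,
$$\mathbb E f_k(A)^2\le\mathbb E\|A(I-P)\|_F^2\le2d\sqrt n.$$
Apply Lemma 2.2 and Markov's inequality. If $c_0$ is large enough, then with probability at least $0.7$ some $j$ satisfies
$$\operatorname{rank}(C_j)\le r,\qquad\|A-C_j\|_F\le n^{0.3},\qquad\|C_j\|_F\le n.\tag{2}$$
We show that $\ln J=\Omega(km\ln n)$. We may assume $\ln J\le d^2\ln n$.

Let $\mathcal N$ be an $n^{-4}$-net of the unit sphere of $\mathbb R^d$, of size at most $(3n^4)^d$. Call $(w_1,\dots,w_m)\in\mathcal N^m$ a *frame* if there are orthonormal vectors $w_1',\dots,w_m'$ with $|w_i-w_i'|\le n^{-4}$ for all $i$. For a shift $\theta\in[0,1)^n$, define the integer vectors
$$a_{j,w}(X)=\lfloor nF_j(X)w+\theta\rfloor,\qquad b_{j,w}(Y)=\lfloor nG_j(Y)w+\theta\rfloor.$$

If (2) holds, approximate $m$ orthonormal vectors in the kernel of $C_j$ by a frame. Each vector $nC_jw_i$ then has $\ell_1$ norm at most $n^{-3/2}$. For uniform $\theta$, this bounds the probability that $a_{j,w_i}(X)\ne b_{j,w_i}(Y)$. Hence we can fix $\theta$ so that, with probability at least $0.6$, there are an index $j$ satisfying (2) and a frame with
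$$a_{j,w_i}(X)=b_{j,w_i}(Y)\qquad(i=1,\dots,m).\tag{3}$$

Call $z\in\mathbb Z^n$ *heavy* for $(j,w)$ if $\Pr[a_{j,w}(X)=z]\ge e^{-n}$. Each pair $(j,w)$ has at most $e^n$ heavy values. Let
$$\mathcal H_j(X)=\{w\in\mathcal N:\ a_{j,w}(X)\text{ is heavy for }(j,w)\}.$$
This set is determined by $j$ and $X$.

**Claim 2.3.** *For fixed $j,w$, the probability that $a_{j,w}(X)=b_{j,w}(Y)$ and $w\notin\mathcal H_j(X)$ is at most $e^{-\sqrt n/4}$.*

**Proof.** Fix $P$. Let $p_z=\Pr[a_{j,w}(X)=z]$ and $q_z=\Pr[b_{j,w}(Y)=z]$. We can generate $Y$ by taking a $\rho$-correlated copy of $X$ and resampling its component along $P$. Averaging over that component does not increase any $L_p$ norm. So (F1) gives
$$\Pr[a_{j,w}(X)=b_{j,w}(Y)=z]\le(p_zq_z)^{1/(1+\rho)}.$$
We have $\frac1{1+\rho}\ge\frac12+\frac1{4\sqrt n}$. The sum over all $z$ that are not heavy is therefore at most $e^{-\sqrt n/4}\sum_z\sqrt{p_zq_z}\le e^{-\sqrt n/4}$. ∎

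**Claim 2.4.** *Let $\eta=25n^{-0.2}$. For fixed $j,w$, the probability that $w\in\mathcal H_j(X)$, $\|A-C_j\|_F\le n^{0.3}$ and $|Pw|\ge\eta$ all hold is at most $e^{-n}$.*

**Proof.** The first two conditions put $Xw$ within distance $2n^{0.3}$ of one of the at most $e^n$ points
$$Yw-G_j(Y)w+z/n,\qquad z\text{ heavy}.$$
Condition on $P$, $X'$ and $X(I-P)$, with $|Pw|\ge\eta$. This fixes $Y$, and hence these points. The vector $Xw$ remains Gaussian with covariance $|Pw|^2I_n$, so its density is at most $(2\pi\eta^2)^{-n/2}$. A ball of radius $R$ in $\mathbb R^n$ has volume at most $(2\pi eR^2/n)^{n/2}$. Each of our balls thus has probability at most $(2\sqrt e/25)^n\le e^{-2n}$. ∎

There are $e^{O(d^2\ln n)}$ pairs $(j,w)$. For $c_0$ large, the events in the two claims have total probability less than $0.1$. Together with (3), this shows that with probability at least $1/2$ there is a $j$ such that $\mathcal H_j(X)$ contains a frame and *every* $w\in\mathcal H_j(X)$ has $|Pw|<\eta$.

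By a fixed rule, choose a frame in $\mathcal H_j(X)$ and let $W_j(X)$ be a $d\times m$ matrix whose columns are the corresponding orthonormal vectors. If there is no frame, use a fixed matrix with orthonormal columns. Then
$$\Pr\big[\exists j:\ \|PW_j(X)\|_F\le2\eta\sqrt d\,\big]\ge1/2.\tag{4}$$

Now fix a $d\times m$ matrix $W$ with orthonormal columns. Realize $P$ as the projection onto the column space of a standard Gaussian $d\times k$ matrix $\Gamma$. By rotation invariance, $\|\Gamma\|_F$ is independent of $P$, and it is at most $2d$ with probability at least $3/4$. Also $\|\Gamma^TW\|_F\le\|\Gamma\|_F\|PW\|_F$, and $\Gamma^TW$ has $km$ independent standard Gaussian entries. Hence
$$\tfrac34\Pr\big[\|PW\|_F\le2\eta\sqrt d\,\big]\le\Pr\big[\|\Gamma^TW\|_F\le4\eta d^{3/2}\big]\le(4\eta d^{3/2})^{km}\le n^{-km/6}.$$
Since $P$ is independent of $X$, a union bound in (4) gives $J\ge\frac38n^{km/6}$. As $J=2^{O(1+c/s)}$ and $n$ is large, $c=\Omega(skm\log n)$. ∎

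### 2.3 Lower bound for all shapes

When the noise has a flat spectrum, an accurate low-rank approximation must be close to the signal. We use this again in Section 3.

**Lemma 2.5.** *Let $L$ and $C$ have rank at most $r$. If $\|L+N-C\|_F\le(1+\varepsilon)\|N\|_F$ with $0\le\varepsilon\le1$, then*
$$\|C-L\|_F^2\le6\varepsilon\|N\|_F^2+8r\|N\|_2^2.$$

**Proof.** The matrix $Z=C-L$ has rank at most $2r$. So
$$2\langle N,Z\rangle\le2\sqrt{2r}\,\|N\|_2\|Z\|_F\le4r\|N\|_2^2+\tfrac12\|Z\|_F^2.$$
Substitute this into $\|Z\|_F^2=\|N-Z\|_F^2-\|N\|_F^2+2\langle N,Z\rangle$. ∎

A character of $C$ is a product of a function of Alice's input and a function of Bob's. The next proof uses this to apply the usual Fourier bound for discrepancy to a Gaussian function of $C-L$.

**Proof** (of Theorem 1.2). We take $\varepsilon_0$ small, so that $n\ge d\ge1/\varepsilon_0$ is large. Let $U,V,N$ be independent standard Gaussian matrices of sizes $n\times k$, $d\times k$ and $n\times d$, and let $L=4nUV^T$. Independently, let $Y$ be uniform in the box $\mathcal B=[0,n^4]^{n\times d}$. Put $A=L+N$ and $X=Y+A$. Then
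$$\Pr[X\notin\mathcal B]\le n^{-4}\sum_{a,b}\mathbb E|A_{ab}|\le5n^{-1/2}.$$
With probability at least $0.99$, we have $\frac12\sqrt{nd}\le\|N\|_F\le2\sqrt{nd}$ and $\|N\|_2\le3\sqrt n$. In that case the error bound of Lemma 2.2 is at most $(1+9\varepsilon_0)\|N\|_F$, and Lemma 2.5 gives $\|C_j-L\|_F^2=O(\varepsilon_0nd)$. So for small $\varepsilon_0$,
$$\Pr\big[X\in\mathcal B\text{ and }\exists j:\ \|C_j-L\|_F^2\le nd/250\big]\ge1/2.\tag{5}$$

Fix $j$ and an $n\times d$ matrix $W$. Put
$$g(x)=1_{\mathcal B}(x)e^{i\langle W,F_j(x)\rangle},\qquad h(y)=1_{\mathcal B}(y)e^{-i\langle W,G_j(y)\rangle},$$
and let $(Tg)(y)=\mathbb E\big[e^{-i\langle W,L\rangle}g(y+L+N)\big]$. Then
$$\Psi(W):=\mathbb E\big[1_{\mathcal B}(X)e^{i\langle W,C_j-L\rangle}\big]=\frac1{\operatorname{vol}\mathcal B}\int h(y)\,(Tg)(y)\,dy.$$
Both $g$ and $h$ have squared $L_2$ norm $\operatorname{vol}\mathcal B$, and $T$ is a convolution. By Plancherel's theorem,
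$$|\Psi(W)|\le\sup_\xi\big|\mathbb Ee^{i\langle\xi,N\rangle}\,\mathbb Ee^{i\langle\xi-W,L\rangle}\big|=\sup_\xi\ e^{-\|\xi\|_F^2/2}\prod_{l=1}^d\big(1+16n^2\sigma_l(\xi-W)^2\big)^{-k/2},\tag{6}$$
where $\sigma_l$ denotes the $l$-th largest singular value.

Let $\beta=\min\{k\ln n,n\}$ and $d'=\lfloor d/100\rfloor$. Choose $W$ with independent centered Gaussian entries of variance $\beta/n$. Then
$$\mathbb Ef_{d'}(W)\ge\mathbb E\|W\|_F-\sqrt{d'}\,\mathbb E\|W\|_2\ge(\sqrt{2/\pi}-0.2)\sqrt{\beta d}\ge0.59\sqrt{\beta d}.$$
The function $f_{d'}$ is 1-Lipschitz. By (F2), $f_{d'}(W)\ge\frac12\sqrt{\beta d}$ except with probability $e^{-nd/250}$.

Consider such a $W$. If $\|\xi\|_F\ge\frac14\sqrt{\beta d}$, the first factor in (6) is at most $e^{-\beta d/32}$. Otherwise $f_{d'}(\xi-W)\ge\frac14\sqrt{\beta d}$, so $\sigma_{d'+1}(\xi-W)\ge\frac14$. The product in (6) is then at most $n^{-kd/100}\le e^{-\beta d/100}$. Averaging over $W$ gives
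$$\mathbb E\Big[1_{\mathcal B}(X)\exp\Big(-\frac\beta{2n}\|C_j-L\|_F^2\Big)\Big]=\mathbb E_W\Psi(W)\le2e^{-\beta d/250}.$$
By Markov's inequality, each $j$ contributes at most $2e^{-\beta d/500}$ to (5). Therefore $J\ge\frac14e^{\beta d/500}$ and $c=\Omega(s\beta d)$. ∎

## 3 Summands with Limited Cancellation

### 3.1 Upper bounds under limited cancellation

For a matrix $B$, let $B_{>\lambda}$ be the part of its singular value decomposition with singular values above $\lambda$, and let $B_{\le\lambda}=B-B_{>\lambda}$. The protocol is as follows.

> **Shrink**$(k,K,\varepsilon)$
>
> 1. Server $t$ rounds $f_k(A^t)^2$ down to a power of two and sends it to CP. CP adds these numbers, rounds down to a power of two, and sends the result $z$ to all servers. Zero is left unchanged.
> 2. Each server sets $u=\sqrt z/K$. If $u=0$, server $t$ outputs $A^t$ and stops.
> 3. If $s=2$, let $\lambda=\varepsilon u/(\pi\sqrt k)$. Server $t$ forms $C^t$ by replacing each nonzero singular value $\sigma$ of $A^t$ with $\max\{0,\sigma-\lambda^2/\sigma\}$.
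> 4. If $s>2$, let $\Lambda=\varepsilon u/\sqrt{2(s+1)k}$ and $h=4(s+1)K/\varepsilon$. Server $t$ outputs
> $$C^t=\frac1h\int_{\Lambda e^{-h}}^{\Lambda}A^t_{>\lambda}\,\frac{d\lambda}\lambda.$$

The rule in step 3 is the positive part of the Efron–Morris shrinker [EM72]. The averaging in step 4 is modeled on the nearly additive maps of Kalton and Peck [KP79] and their treatment by real interpolation [JRW86].

Let $\phi(x)=x$ for $|x|\le\lambda$ and $\phi(x)=\lambda^2/x$ otherwise. For a rectangular matrix $B$, let $\phi(B)$ be the result of applying $\phi$ to its singular values. In step 3, the discarded part $A^t-C^t$ is $\phi(A^t)$. We need it to be stable under two kinds of perturbation: those of small norm, and those of low rank and any norm.

**Lemma 3.1.** *For all $B,B'$ of the same size,*
$$\|\phi(B)-\phi(B')\|_F\le\min\Big\{\|B-B'\|_F,\ \pi\lambda\sqrt{\operatorname{rank}(B-B')}\Big\}.$$

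**Proof.** Let $S=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$, and define $S'$ from $B'$ in the same way. Since $\phi$ is odd, $\|\phi(S)-\phi(S')\|_F=\sqrt2\,\|\phi(B)-\phi(B')\|_F$. Let $(x_a,e_a)$ and $(y_b,e_b')$ be orthonormal eigensystems of $S$ and $S'$. For any function $g$ we have the classical identity
$$\|g(S)-g(S')\|_F^2=\sum_{a,b}|g(x_a)-g(y_b)|^2\langle e_a,e_b'\rangle^2.\tag{7}$$
The function $\phi$ is 1-Lipschitz, which gives the first bound.

For the second, write $x=\lambda\tan\vartheta$ and $\psi(x)=\frac{\lambda+ix}{\lambda-ix}=e^{2i\vartheta}$. As a function of $\vartheta$, $\phi$ extends to a $\pi$-periodic, $2\lambda$-Lipschitz function. Comparing arcs with chords gives
$$|\phi(x)-\phi(y)|\le\tfrac{\pi\lambda}2\,|\psi(x)-\psi(y)|.$$
By (7), the same inequality holds for the Frobenius norms of the matrix differences. The matrix
$$\psi(S)-\psi(S')=2i\lambda(\lambda-iS)^{-1}(S-S')(\lambda-iS')^{-1}$$
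has rank at most $2\operatorname{rank}(B-B')$. It is a difference of two unitary matrices, so its spectral norm is at most $2$. Its Frobenius norm is thus at most $2\sqrt{2\operatorname{rank}(B-B')}$, and the second bound follows. ∎

**Proof** (of Theorem 1.3). Only exponents are sent in step 1. The product of the nonzero squared singular values of an integer matrix is a positive integer. So for $b$-bit entries each of them lies in the range $2^{\pm O(d(b+\log n))}$, and each exponent fits in a word.

Let $T^2=\sum_tf_k(A^t)^2$. By (1),
$$T/(2K)\le u\le T/K\le f_k(A).$$
If $u=0$, then $C=A$ has rank at most $sk$. Assume $u>0$. For any $\lambda>0$, the number of singular values of $A^1,\dots,A^s$ that exceed $\lambda$ is at most
$$sk+T^2/\lambda^2\le sk+4K^2u^2/\lambda^2.$$
Using the threshold $\lambda$ of step 3, or the threshold $\Lambda e^{-h}$ of step 4, gives the two rank bounds. It remains to bound the error.

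Suppose $s=2$. Let $A_k$ be a best rank-$k$ approximation of $A$ and put $B=A_k-A^2$. Then
$$A-C=\phi(A^1)+\phi(A^2)=\big(\phi(A^1)-\phi(B)\big)+\big(\phi(B)-\phi(-A^2)\big).$$
Here $A^1-B=A-A_k$ has norm $f_k(A)$, and $B+A^2=A_k$ has rank at most $k$. By Lemma 3.1,
$$\|A-C\|_F\le f_k(A)+\pi\lambda\sqrt k\le(1+\varepsilon)f_k(A).$$

Suppose $s>2$. Put $A^0=-A$, so that $\sum_{t=0}^sA^t=0$, and define
$$D_\lambda=\sum_{t=0}^sA^t_{\le\lambda}=-\sum_{t=0}^sA^t_{>\lambda}.$$
Then
$$A-C=\frac1h\int_{\Lambda e^{-h}}^\Lambda\big(A_{\le\lambda}+D_\lambda\big)\frac{d\lambda}\lambda.\tag{8}$$
For $\lambda\le\Lambda$ we have $\|A_{\le\lambda}\|_F\le f_k(A)+\Lambda\sqrt k\le(1+\varepsilon/2)f_k(A)$.

The first expression for $D_\lambda$ shows that $\|D_\lambda\|_2\le(s+1)\lambda$. The second shows that its rank is at most the number $r_\lambda$ of singular values of $A^0,\dots,A^s$ above $\lambda$. Hence $|\langle D_\mu,D_\lambda\rangle|\le(s+1)^2\mu\lambda r_\lambda$. Using this for $\mu\le\lambda$, we obtain
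$$\begin{aligned}\Big\|\int_{\Lambda e^{-h}}^\Lambda D_\lambda\frac{d\lambda}\lambda\Big\|_F^2&\le2(s+1)^2\int_0^\Lambda\lambda r_\lambda\,d\lambda=(s+1)^2\sum_{t=0}^s\sum_l\min\{\sigma_l(A^t),\Lambda\}^2\\&\le(s+1)^2\big(T^2+f_k(A)^2+(s+1)k\Lambda^2\big)\\&\le4(s+1)^2K^2f_k(A)^2.\end{aligned}$$
By the choice of $h$, the terms $D_\lambda$ contribute at most $(\varepsilon/2)f_k(A)$ to the norm of (8). ∎

### 3.2 Lower bound for five servers

We first construct a single random entry, split among five servers, whose signal cannot be separated from its noise without communication. We then fill a matrix with such entries and show that a short transcript does not help with most of them.

The construction is a finite relative of results in operator theory. In infinite dimensions, an operator of nonzero trace can be a sum of five square-zero operators [PT67], and a rank-one projection is a commutator of compact operators [And77]. The second step borrows the relative entropy argument from parallel repetition [Raz98]. It uses a perturbation similar in purpose to anchoring [BVY17].

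**One entry.** Take a complete binary tree of depth $H$ with root $o$. Write $\ell(v)$ for the depth of $v$, and write an edge as $uv$ with $u$ the parent. Color the edges with $1,2,3$ so that adjacent edges have different colors. Let $m_v=2^H$ if $v$ is a leaf, and $m_v=H2^{\ell(v)}$ otherwise. Then $\sum_v1/m_v=2$.

A *row label* is a vector $p=(p_v)$ of uniform signs. A *column label* is a vector $q=(q_v)$, where $q_v$ is a sum of $m_v$ uniform signs. All signs are independent. The *views* of the servers are:

* server $t\in\{1,2,3\}$ sees $p_u+p_v$ and $q_u-q_v$ for each edge $uv$ of color $t$;
* server 4 sees $p$ at even depths and $q$ at odd depths;
* server 5 sees $p$ at odd depths and $q$ at even depths.

By telescoping,
$$\begin{aligned}p_oq_o-2^{-H}\sum_{v\text{ leaf}}p_vq_v&=\sum_{uv}2^{-\ell(v)}(p_uq_u-p_vq_v)\\&=\sum_{uv}2^{-\ell(v)}\big[(p_u+p_v)(q_u-q_v)+p_uq_v-p_vq_u\big].\end{aligned}\tag{9}$$
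Give the first term in each bracket to the server with the color of that edge. Give each of the other two terms to whichever of servers 4 and 5 can see it. This writes (9) as $g_1+\dots+g_5$, where $g_t$ is a function of server $t$'s views of $p$ and $q$. The terms within each $g_t$ are centered and uncorrelated, so
$$\sum_t\mathbb Eg_t^2=3\sum_{uv}4^{-\ell(v)}(m_u+m_v)\le6H^2.\tag{10}$$
We regard $p_oq_o$ as the signal. The noise term $2^{-H}\sum_{v\text{ leaf}}p_vq_v$ has second moment $1$.

**Lemma 3.2.** *If each $F_t$ is a function of server $t$'s views, then $\mathbb E\big(\sum_tF_t-p_oq_o\big)^2\ge1/2$.*

**Proof.** Let $y=\sum_vp_vq_v/m_v$. Then $\mathbb Ey^2=2$ and $\mathbb E[y\,p_oq_o]=1$. We claim that $y$ has conditional mean zero given the views of any one server.

Servers 4 and 5 miss one factor of every term of $y$. For $t\le3$, a vertex on no edge of color $t$ contributes zero. On an edge $uv$ of color $t$, the conditional means of $p_u$ and $p_v$ are equal. By exchangeability of the signs, the conditional means of $q_u/m_u$ and $q_v/m_v$ are
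$$\frac{q_u-q_v}{m_u+m_v}\qquad\text{and}\qquad-\frac{q_u-q_v}{m_u+m_v}.$$
Since $p$ and $q$ remain independent, the contributions of $u$ and $v$ cancel. This proves the claim.

It follows that $\mathbb E\big[y\,(\sum_tF_t-p_oq_o)\big]=-1$. The Cauchy–Schwarz inequality finishes the proof. ∎

**The matrix.** Let $H=\lfloor K/4\rfloor$ and $n=kd$. Divide the rows into $k$ blocks of $d$ rows. Choose an independent row label for every row, and an independent column label for every pair of a block and a column. Let $z$ denote all $2n$ labels. Each entry has one row label and one column label.

Evaluating $g_t$ at every entry gives a matrix $\bar A^t$. By (9),
$$\sum_t\bar A^t=L+N,$$
where $L=L(z)$ consists of the signal terms and $N$ of the noise terms. Each block of $L$ has rank at most one, so $\operatorname{rank}(L)\le k$.

We now perturb the views. Independently for each server and each label, with probability $\nu$, replace the server's view of that label by a uniformly random possible view. Let $A^t$ be the matrix obtained by evaluating $g_t$ on the perturbed views. The entries of $2^HA^t$ are integers bounded in terms of $K$. We ignore this common scaling.

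**Lemma 3.3.** *Let $R^2=nd/2000$. For suitable absolute constants $\varepsilon_0,K_0$, and suitable $\nu>0$ and $d_K$ depending only on $K\ge K_0$, the following hold with probability at least $0.99$ whenever $d\ge d_Kk$. The input has cancellation at most $K$, and every $(r,1+\varepsilon_0)$-sharing with $k\le r\le k2^{K/5}$ satisfies $\|C-L\|_F\le R$.*

**Proof.** All entries are bounded in terms of $H$, and each entry shares a label with at most $2d$ entries. By (10) and Chebyshev's inequality, with probability tending to one as $d\to\infty$,
$$0.9\sqrt{nd}\le\|N\|_F\le1.1\sqrt{nd},\qquad\sum_t\|\bar A^t\|_F^2\le7H^2nd.$$
Next,
$$N=-2^{-H/2}\operatorname{diag}(P_1,\dots,P_k)\,Q^T,$$
where each $P_i$ is a $d\times2^H$ matrix of signs and $Q$ is a $d\times k2^H$ matrix of independent normalized sums of signs. Take $d_K\ge2^H$. By (F3), with probability at least $1-2(k+1)e^{-d}$,
$$\|N\|_2^2=O(d^2/2^H)=O\big(nd/(k2^H)\big),$$
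with an absolute constant. Finally, each entry of $A^t$ differs from that of $\bar A^t$ with probability at most $2\nu$. For $\nu$ small in terms of $H$, Markov's inequality gives $\sum_t\|A^t-\bar A^t\|_F\le\frac{\varepsilon_0}4\sqrt{nd}$ with probability at least $0.999$.

Assume these events hold and $K_0$ is large. Then
$$f_k(A)\ge\|N\|_F-\sqrt{2k}\,\|N\|_2-\tfrac{\varepsilon_0}4\sqrt{nd}\ge\tfrac34\sqrt{nd},$$
while $\sum_t\|A^t\|_F^2\le9H^2nd$. So (1) holds, since $4H\le K$.

Also $f_k(A)\le\|N\|_F+\frac{\varepsilon_0}4\sqrt{nd}$, so a sharing satisfies $\|L+N-C\|_F\le(1+2\varepsilon_0)\|N\|_F$. By Lemma 2.5,
$$\|C-L\|_F^2\le\big(15\varepsilon_0+O(2^{K/5-H})\big)nd.$$
This is at most $R^2$ when $\varepsilon_0\le10^{-5}$ and $K_0$ is large. ∎

**Proof** (of Theorem 1.4). Extra servers and extra rows can be filled with zeros, so assume $s=5$ and $n=kd$. Take a protocol of cost $c$, cut off after $c$ bits on inadmissible inputs. By Lemma 3.3, we can fix its coins so that $\|C-L(z)\|_F\le R$ with probability at least $0.89$.

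There are $J=2^{O(1+c)}$ transcripts. Suppose that $\ln(20J)\le\gamma n$, where $\gamma>0$ is a small constant depending on $K$. We derive a contradiction. For $d_K$ large this gives $c=\Omega(\gamma kd)$, which proves the theorem.

Let $\mu_z$ be the law of all perturbed views given $z$. It is a product over servers and labels, and it has full support. For each transcript $\tau$ that can occur, let $\mathcal R_\tau$ be the set of perturbed views that produce it. This set is a product over the five servers.

*Step 1: making the outputs deterministic.* Under $\mu_z(\cdot\mid\mathcal R_\tau)$, the outputs $C^t$ are independent. The law of $C^t$ depends only on $\tau$ and on server $t$'s unperturbed views of $z$. By a fixed rule, let $M^t(\tau,z)$ be the center of a Frobenius ball of radius $R$ that has mass greater than $5/6$ under this law. If there is no such ball, let it be zero. Then $M^t(\tau,z)$ also depends only on $\tau$ and those views.

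For any matrix $B$,
$$\mu_z\big(\|C-B\|_F\le R\ \big|\ \mathcal R_\tau\big)>\tfrac56\quad\Longrightarrow\quad\Big\|\sum_tM^t(\tau,z)-B\Big\|_F\le6R.\tag{11}$$
Indeed, fixing four of the outputs suitably shows that the fifth has a ball of the required mass. The five events $\|C^t-M^t\|_F\le R$ and the event $\|C-B\|_F\le R$ each have probability greater than $5/6$, so they can occur together. The triangle inequality gives (11). Put
$$\Delta(\tau,z)=\sum_tM^t(\tau,z)-L(z).$$

*Step 2: changing the labels of one entry.* Let $\mathcal S_{\tau,z}$ be the subset of $\mathcal R_\tau$ on which $\|C-L(z)\|_F\le R$. Call $(\tau,z)$ *typical* if
$$\mu_z(\mathcal R_\tau)\ge\frac1{16J}\qquad\text{and}\qquad\mu_z(\mathcal S_{\tau,z})\ge0.85\,\mu_z(\mathcal R_\tau).$$
The pair produced by a random input is typical with probability at least $\frac{0.89-0.85}{0.15}-\frac1{16}>0.2$.

Fix a typical pair, and let $\mathcal E$ be either $\mathcal R_\tau$ or $\mathcal S_{\tau,z}$. Then $\mu_z(\mathcal E)\ge1/(20J)$. For an entry $(a,b)$, let $\omega_{ab}$ consist of all five servers' perturbed views of its two labels. Let $D_{ab}(\mathcal E)$ be the relative entropy of the law of $\omega_{ab}$ under $\mu_z(\cdot\mid\mathcal E)$ with respect to its law under $\mu_z$.

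The cyclic diagonals of the blocks partition the entries into $d$ groups, and within a group no label is used twice. Relative entropy with respect to a product measure is superadditive. So the sum of $D_{ab}(\mathcal E)$ over a group is at most $\ln(1/\mu_z(\mathcal E))\le\gamma n$. Consequently, at least $0.9nd$ entries have $D_{ab}(\mathcal E)\le20\gamma$ for both choices of $\mathcal E$. Call these entries *stable* for $(\tau,z)$.

Every value of $\omega_{ab}$ has $\mu_z$-probability at least some $\kappa>0$ that depends only on $K$. Choose $\gamma$ so that $\sqrt{10\gamma}\le\kappa/200$. For a stable entry and every value $\omega$, Bayes' rule and Pinsker's inequality give
$$\frac{\mu_z(\mathcal E\mid\omega_{ab}=\omega)}{\mu_z(\mathcal E)}=\frac{\mu_z(\omega_{ab}=\omega\mid\mathcal E)}{\mu_z(\omega_{ab}=\omega)}\in[0.995,\,1.005].$$

Let $z'$ differ from $z$ only in the two labels of this entry. The measures $\mu_{z'}$ and $\mu_z$ differ only in the law of $\omega_{ab}$, so $\mu_{z'}(\mathcal E)/\mu_z(\mathcal E)$ lies in the same interval. Therefore
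$$\mu_{z'}(\mathcal S_{\tau,z}\mid\mathcal R_\tau)\ge0.85\cdot\frac{0.995}{1.005}>\frac56.$$
Apply (11) at $z'$ with $B=L(z)$. The matrices $L(z)$ and $L(z')$ differ in at most $2d$ entries, each bounded in terms of $H$. So $\|L(z)-L(z')\|_F\le R$ for $d_K$ large. We conclude that for *every* such $z'$,
$$\mu_{z'}(\mathcal R_\tau)\ge\tfrac12\mu_z(\mathcal R_\tau)\qquad\text{and}\qquad\|\Delta(\tau,z')\|_F\le7R.\tag{12}$$

*Step 3: adding up the errors.* Define
$$\Phi_{ab}=\mathbb E_{z'}\sum_\tau\mu_{z'}(\mathcal R_\tau)\,\mathbf 1\big[\|\Delta(\tau,z')\|_F\le7R\big]\,\Delta_{ab}(\tau,z')^2,$$
where $z'$ is a random choice of all labels. The indicator ensures that
$$\sum_{a,b}\Phi_{ab}\le49R^2<0.025\,nd.$$

To bound $\Phi_{ab}$ from below, generate $z'$ by choosing $z$ and then resampling the two labels of entry $(a,b)$. For fixed $\tau$ and $z$, the number $M^t_{ab}(\tau,z')$ is a function of server $t$'s views of the two new labels. By Lemma 3.2,
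$$\mathbb E\big[\Delta_{ab}(\tau,z')^2\ \big|\ z\big]\ge\tfrac12.$$
Keep only the terms for which $(\tau,z)$ is typical and $(a,b)$ is stable for it. By (12),
$$\Phi_{ab}\ge\tfrac14\,\mathbb E_z\sum_\tau\mu_z(\mathcal R_\tau)\,\mathbf 1\big[(\tau,z)\text{ is typical and }(a,b)\text{ is stable}\big].$$
Summing over the entries gives
$$\sum_{a,b}\Phi_{ab}\ge\tfrac14\cdot0.2\cdot0.9\,nd=0.045\,nd,$$
a contradiction. ∎
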